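# How many elite cannot-links must a data set have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two instances form an elite cannot-link (ECL) constraint if every optimal k-medoids partition separates them. Jiang, Ren, Xuan and Wu introduced these constraints and gave a heuristic for extracting them. We ask whether there is always anything to extract. Consider n instances that occupy at least k ≥ 2 distinct positions. In a metric of bounded doubling dimension, we find in polynomial time Ω(k/log(2n/k)) instances of which every two form an ECL constraint. No separation, stability or uniqueness is assumed. When repeated instances are allowed, the bound is tight already in the Euclidean plane. In particular, k ≥ C log n forces an ECL constraint, while planar data sets with k ≤ c log n may have none. On a line the logarithm disappears, and ⌈k/3⌉ such instances always exist.

**Keywords:** Elite pairwise constraints; k-medoids; Doubling dimension

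## 1. Introduction

Must-links and cannot-links are a standard way of guiding a clustering algorithm [2], but links supplied by people can contradict each other or the criterion function. Jiang et al. [1] proposed to take the links from the criterion function itself. An elite must-link (EML) joins two instances that share a cluster in all optimal k-partitions. An elite cannot-link (ECL) joins two that share a cluster in none. They proved that computing all such constraints is NP-hard, and reported that their Limit Crossing heuristic finds many in practice.

In this paper, we study a question that precedes extraction: must a data set have elite constraints at all? An equilateral triangle with k = 2 has none, since its three optimal partitions disagree on every pair. One might expect this to be an accident of small k or high dimension. We determine how far that is true.

Call a set of instances an *elite clique* if every two of its members form an ECL constraint, and let ω(X,k) be the largest size of an elite clique. Then 1 ≤ ω(X,k) ≤ k, and ω(X,k) = 1 means that there is no ECL constraint. An elite clique is a set of seeds that are known to lie in different optimal clusters.

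First, we construct planar data sets, with repeated instances, that have no ECL constraint although k is of order log n (Theorem 1).

Second, we give a polynomial-time method, the Radius Test, that certifies ECL constraints in any metric. It returns an elite clique whose cost as a set of medoids is within a constant factor of the optimum for ⌊k/2⌋ clusters (Theorem 2). In bounded dimension this clique must be large (Theorem 3). The two results match. For fixed D ≥ 2 and all 2 ≤ k ≤ n,

$$\min_X\ \omega(X,k)=\Theta\!\left(1+\frac{k}{\log(2n/k)}\right),$$

where X ranges over multisets of n points in ℝ^D with at least k distinct positions. For D = 1, we show that ω(X,k) ≥ ⌈k/3⌉ (Theorem 4).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the constructions, and Section 5 the method and its guarantees. Section 6 gives planar data on which the Radius Test succeeds while Limit Crossing, with the standard Lagrangian bound, returns nothing. Section 7 concludes.

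## 2. Related work

Jiang et al. [1] certify a constraint by showing that a lower bound for all partitions violating it exceeds the cost of a known partition. They give no bound on how many constraints exist or are found.

Angelidakis et al. [3] compute the optimal partition of 2-perturbation-resilient data, and Balcan and White [4] recover individual clusters that are locally resilient. Nellore and Ward [5] and Del Pia and Ma [6] prove exact recovery by linear programming for data drawn from separated balls. Graf et al. [7] describe the cells of optimal quantizers asymptotically, for a class of probability densities.

Approximation algorithms such as [8,9] need no such hypotheses. However, their guarantees concern the cost of a partition and do not certify any particular pair.

Our method combines known tools. The radii and the greedy selection are those of Mettu and Plaxton [10]. Bădoiu et al. [11] related these radii to optimal solutions of facility location, where the price of a facility is given. We obtain one price that is valid for all optimal k-partitions from a deletion inequality of Chrobak et al. [12]. Lemma 6 adapts the exponential grid of Har-Peled and Mazumdar [13], and Theorem 4 uses the Monge exchange of Aggarwal et al. [14]. The planar construction is inspired by the periodic ground states of repelling particles on a chain [15].

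To our knowledge, no earlier result guarantees elite constraints for arbitrary low-dimensional data, or limits such a guarantee.

## 3. Notations

A data set X consists of n instances in a metric space with distance d. As in [1], distinct instances may be at distance zero. We always assume that X occupies at least k distinct positions, and that k ≥ 2 unless stated otherwise. Logarithms are to base 2, and $u_+=\max(u,0)$.

For a nonempty S ⊆ X, let $\operatorname{cost}(S)=\sum_{x\in X}d(x,S)$. Let $\mathrm{OPT}_j$ be the least cost of a set of j instances. The optimal k-partitions of [1] are exactly those obtained by choosing k medoids of cost $\mathrm{OPT}_k$ and assigning every instance to a nearest medoid, with ties broken arbitrarily. Such medoids occupy distinct positions. The sets of EML and ECL constraints are written EM(X) and EC(X).

We say that X has *doubling dimension* at most D, where D ≥ 1, if every ball in X is covered by 2^D balls in X of half the radius. Subsets of ℝ^D have doubling dimension O(D). Statements about running time assume that the distances are given as rational numbers. Statements about existence do not.

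## 4. Absence of elite pairwise constraints

### 4.1. Two symmetric examples

The first example explains why we concentrate on cannot-links. The second explains why the dimension matters.

**Proposition 1.** *If X is the vertex set of a regular n-gon and 2 ≤ k ≤ n, then EM(X) = ∅.*

**Proof.** The clusters of an optimal partition are arcs of consecutive vertices, and one arc has at most n/2 vertices. Name any two vertices x and y so that y follows x by at most n/2 steps. Rotate the partition until x is the last vertex of that arc. The rotated partition is optimal and separates x from y. □

**Proposition 2.** *Let X consist of the origin and k+1 unit vectors at mutual distances at least 1. Then EC(X) = ∅.*

**Proof.** Any k medoids cost at least 2. This cost is attained by leaving out any two unit vectors and assigning both to the origin. □

By the standard packing bound for the sphere, Proposition 2 applies in ℝ^D with k = 2^{Ω(D)}. In a fixed dimension it only reaches bounded k.

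### 4.2. A planar construction

We put a large weight at the origin and candidate medoids at geometrically increasing distances. Candidates at nearby scales compete for the same instances, which makes it best to choose every tenth one. We then tune the distances so that a single gap of eleven costs nothing extra. Such a gap turns the remaining medoids in a new direction, and a suitable turn puts any given pair into one cluster.

For i ∈ ℤ₅, let $e_i$ be the unit vector at angle 72°·i. Call two indices *near* if they differ by 0 or ±1. The corresponding inner product exceeds 0.3 for near indices and is negative otherwise. Any two indices are near to a common index.

Let φ(1), φ(2), … be the sequence of period 10 that starts with

$$0,1,2,3,4,0,4,3,2,1.$$

Every ordered pair (i, i±1) equals (φ(s), φ(s+1)) for some s ∈ {1,…,10}.

Put t = k−1, L = 10t+1 and R = 10⁶. Given ρ ∈ [1/2,2]^L, we define a weighted data set.

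- Level 0 is the origin o, with any weight W ≥ L.
- Level j, for 1 ≤ j ≤ L, contains a *heavy* point $a_j=\rho_jR^je_{\varphi(j)}$ of weight $R^{-j}$.
- Level j also contains five *light* points $10R^je_i$, i ∈ ℤ₅, each of weight $10^{-3}R^{-j}$.

Costs are weighted sums for now, and $w_x$ denotes the weight of x. For j ≥ 1, the levels j, j+1, … have total weight at most $2R^{-j}$.

Let $g_c(x)=(|x|-|x-c|)_+$ be the distance that x saves by using a medoid c instead of o. We say that c *attracts* x if $g_c(x)>0$. For a set S of points other than o,

$$\operatorname{cost}(S\cup\{o\})=\operatorname{cost}(\{o\})-F(S),\qquad F(S)=\sum_x w_x\max_{c\in S}g_c(x),$$

with F(∅) = 0. Define

$$\gamma_j=F(\{a_j\}),\qquad I(i,j)=\sum_xw_x\min\{g_{a_i}(x),g_{a_j}(x)\}\quad(1\le i<j\le L).$$

**Lemma 1.** *For every ρ ∈ [1/2,2]^L, the following hold.*

*(a) Let x have level m ≥ 1 and direction $e_\alpha$. Then $a_j$ attracts x if and only if j ≤ m and φ(j) is near α. In that case $R^j/10\le g_{a_j}(x)\le 2R^j$.*

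*(b) $\rho_j\le\gamma_j\le\rho_j+0.1$, and F({c}) < 0.1 for every light point c.*

*(c) $10^{-4}R^{i-j}\le I(i,j)\le4R^{i-j}$.*

**Proof.** (a) We always have $g_c(x)\le|c|$. Moreover, $g_c(x)=0$ if |c| ≥ 2|x| or ⟨c,x⟩ ≤ 0. This gives the upper bound and the "only if" part.

Conversely, let j ≤ m, let φ(j) be near α, and put $c=a_j$. If x = c, then $g_c(x)=|c|$. Otherwise |x| ≥ 5|c|, and $\sqrt{1+u}\le1+u/2$ gives

$$|x-c|\le|x|-0.3|c|+\frac{|c|^2}{2|x|}\le|x|-\frac{|c|}5 .$$

In both cases $g_c(x)\ge R^j/10$.

(b) The point $a_j$ contributes $\rho_j$ to $\gamma_j$, and no light point of level j attracts it. Any other point attracted by a point c of level j is a light point of level j or has a higher level. Together these contribute at most $10R^j(0.005+2/R)R^{-j}<0.1$.

(c) Only points of level at least j contribute, each at most $2R^i$ per unit of weight. This gives the upper bound. For the lower bound, apply (a) to a light point of level j whose index is near both φ(i) and φ(j). □

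We now define a potential. Put I(i,L+1) = 0 and V(L+1) = 0, and let

$$V(j)=V(j+1)+I(j-10,j)-I(j-10,j+1)\qquad(11\le j\le L).$$

For 1 ≤ j ≤ 10, put V(j) = V(11). Finally, for 1 ≤ i ≤ L, let

$$M(i)=\max_{i<j\le L+1}\bigl(V(j)-I(i,j)\bigr). \tag{1}$$

**Lemma 2.** *The sequence V is nonincreasing. If i ≤ L−10, the maximum in (1) is attained at both j = i+10 and j = i+11. If i ≥ L−10, it is attained at j = L+1. Furthermore, ρ can be chosen so that*

$$\gamma_i=1+V(i)-M(i)\qquad(1\le i\le L). \tag{2}$$

**Proof.** Put θ = R⁻¹⁰. Since 10⁻⁴ − 4/R ≥ 4/R, Lemma 1(c) gives

$$4\theta/R\le V(j)-V(j+1)\le4\theta\qquad(11\le j\le L).$$

Thus V is nonincreasing. Lemma 1(c) also gives I(i,j) ≥ 100θ whenever j ≤ L and j−i ≤ 9.

*Case 1: i ≤ L−10.* The terms j = i+10 and j = i+11 are equal by the definition of V. For j ≤ i+9,

$$V(j)-I(i,j)\le V(i+10)+36\theta-100\theta\le V(i+10)-I(i,i+10).$$

For j ≥ i+12,

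$$V(j)-I(i,j)\le V(i+12)\le V(i+11)-4\theta/R\le V(i+11)-I(i,i+11).$$

When i = L−10, the maximizer i+11 equals L+1.

*Case 2: i > L−10.* Every term with j ≤ L is at most 36θ − 100θ < 0, and the term j = L+1 is 0.

It remains to choose ρ. Monotonicity of V and the term j = i+1 give

$$0\le V(i)-M(i)\le4\theta+4/R<0.1 .$$

The map with coordinates $\rho_i-\gamma_i+1+V(i)-M(i)$ is continuous in ρ. By Lemma 1(b), it sends [1/2,2]^L into [0.9,1.1]^L. Brouwer's theorem supplies a fixed point, which satisfies (2). □

Fix such a ρ. For 1 ≤ s ≤ 10 and 0 ≤ h ≤ t, define the *track*

$$S_{s,h}=\{a_{s+10l}:0\le l<h\}\ \cup\ \{a_{s+10l+1}:h\le l<t\}.$$

It has t points. Its first run lies in direction $e_{\varphi(s)}$ and its second run in direction $e_{\varphi(s+1)}$. Either run may be empty.

**Lemma 3.** *For every track S, the set S ∪ {o} minimizes cost(T) + |T| over all nonempty sets T of points. In particular, it is an optimal set of k medoids.*

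**Proof.** We have cost({o}) ≤ 3L, whereas a set that omits o costs at least WR/2 > 3L. It therefore suffices to show that tracks maximize F(S) − |S|. Removing a light point lowers F by less than 0.1, so we need only consider sets of heavy points.

For nonnegative numbers $u_1,\dots,u_m$,

$$\max_l u_l\le u_1+\sum_{l<m}(u_{l+1}-u_l)_+=\sum_lu_l-\sum_{l<m}\min(u_l,u_{l+1}). \tag{3}$$

Equality holds if the sequence is first nondecreasing and then nonincreasing.

Let $S=\{a_{j_1},\dots,a_{j_m}\}$ with $j_1<\dots<j_m$, and put $j_{m+1}=L+1$. Apply (3) to the savings of each point, and then use (2) and (1). This gives

$$F(S)-m\le\sum_{l=1}^m\bigl(\gamma_{j_l}-1-I(j_l,j_{l+1})\bigr)\le\sum_{l=1}^m\bigl(V(j_l)-V(j_{l+1})\bigr)=V(j_1)\le V(1). \tag{4}$$

The bound V(1) ≥ 0 also covers S = ∅.

Now let S be a track. Since it consists of two runs of constant direction, Lemma 1(a) shows that the members attracting a given point are consecutive in S, and that their savings increase with the level. Hence the first inequality in (4) is an equality. All gaps in S are 10 or 11, and its last level is at least L−10, so the second is an equality by Lemma 2. The third is an equality because $j_1\le11$. □

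**Lemma 4.** *For any two points x and y, there is a track S such that x and y have a common nearest medoid in S ∪ {o}.*

**Proof.** By Lemma 1(a), the nearest medoid of a point is the highest member of S that attracts it. If no member attracts it, then o is a nearest medoid.

We may assume that x ≠ o and that the level m of y is at most the level of x. Let $e_\alpha$ be the direction of x. Every index is near α+1 or α−1. Choose σ = ±1 so that α+σ is near the index of y, taking either sign if y = o. Then choose s with

$$\varphi(s)=\alpha+\sigma,\qquad\varphi(s+1)=\alpha+2\sigma .$$

Let h be the number of l ∈ {0,…,t−1} with s+10l ≤ m, and take $S=S_{s,h}$.

Every member of the first run attracts both x and y. No member of the second run attracts x, because α+2σ is not near α. None attracts y, because their levels exceed m. Thus both points go to the last member of the first run, or to o if h = 0. □

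**Theorem 1.** *Allow repeated instances.*

*(a) If k ≥ 2 and $n\ge2^{400k}$, some planar data set X with n instances has EC(X) = ∅.*

*(b) For all 2 ≤ k ≤ n, some planar data set X with n instances has*

$$\omega(X,k)\le1+\frac{802\,k}{\log(2n/k)}.$$

**Proof.** (a) Multiply all weights by $1000R^L$ and divide all distances by the same number. Costs are unchanged, and the weights become integers, which we read as multiplicities. With W = L, the number of instances is at most

$$1000(L+1)R^L\le R^{20k}<2^{400k}.$$

Put the remaining instances at o. By Lemmas 3 and 4, every pair shares a cluster in some optimal partition.

(b) Let q = ⌊log(n/k)/400⌋. If q = 0, then log(2n/k) < 401, and any n distinct points will do because ω ≤ k.

Otherwise q ≥ log(2n/k)/802. Write $k=k_1+\dots+k_m$ with m = ⌈k/q⌉ and $1\le k_i\le q$. Let $X_i$ be the data set of part (a) for $k_i$ clusters, with $2^{400k_i}$ instances. If $k_i=1$, let $X_i$ be a single point, regarded as an origin with an empty track. The total size is at most $k2^{400q}\le n$, and we add the missing instances at one origin.

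Translate the $X_i$ so far apart that every optimal set T of k medoids meets each $X_i$ and serves each instance within its own $X_i$. Then

$$\operatorname{cost}(T)+k=\sum_i\bigl(\operatorname{cost}_{X_i}(T\cap X_i)+|T\cap X_i|\bigr).$$

By Lemma 3, taking the origin and any track in each $X_i$ minimizes every summand. This choice uses exactly k medoids, so it is optimal. By Lemma 4, an elite clique contains at most one instance from each $X_i$. Hence ω(X,k) ≤ m. □

## 5. Radius Test method

### 5.1. Motivation

Suppose that we know a good solution Z with fewer than k medoids. Then every set of k medoids has a member that is cheap to remove. An optimal set therefore cannot leave a dense region far from all its medoids, since moving that member there would lower the cost. This bounds the distance from each instance to its medoid in all optimal partitions at once.

### 5.2. Radius Test algorithm

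Table 1 presents the method. Since X has at least k distinct positions, λ is positive, and each radius is uniquely defined. A radius is found by sorting the distances from x, so the algorithm takes O(n² log n) arithmetic operations once Z is given.

**Table 1.** Radius Test (data set X, integer k, set Z ⊆ X with 1 ≤ |Z| = j < k).

| Step | Operation |
|---|---|
| 1 | Let λ = cost(Z)/(k−j). |
| 2 | For each x ∈ X, find r(x) > 0 with $\sum_{y\in X}(r(x)-d(x,y))_+=\lambda$. |
| 3 | Let E be the set of pairs {x,y} with d(x,y) > 2r(x) + 2r(y). |
| 4 | Start with P = ∅ and scan X by nondecreasing r. Add x to P if {x,p} ∈ E for all p ∈ P. |
| 5 | Return E and P. |

**Lemma 5.** *Let S be a set of k medoids whose cost cannot be lowered by exchanging one medoid for another instance. Then d(x,S) ≤ 2r(x) for every x ∈ X.*

**Proof.** We first repeat the deletion argument of [12]. For each z ∈ Z, choose a nearest member of S, and let Q be the set of chosen members. If z is nearest to y in Z, then

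$$d(y,Q)\le d(y,z)+d(z,S)\le2d(y,Z)+d(y,S).$$

Let loss(s) = cost(S∖{s}) − cost(S). An instance y contributes to loss(s) for at most one s ∈ S∖Q, and it contributes at most d(y,Q) − d(y,S). Hence

$$\sum_{s\in S\setminus Q}\operatorname{loss}(s)\le2\operatorname{cost}(Z).$$

Since |S∖Q| ≥ k−j, some s has loss(s) ≤ 2λ.

The claim is trivial for x ∈ S, so let x ∉ S. Removing s harms each instance no more when x is available than when it is not. Therefore

$$\operatorname{cost}(S)\le\operatorname{cost}\bigl((S\setminus\{s\})\cup\{x\}\bigr)\le\operatorname{cost}(S\cup\{x\})+2\lambda .$$

Using d(y,S) ≥ d(x,S) − d(x,y), we obtain

$$2\lambda\ge\sum_y\bigl(d(y,S)-d(x,y)\bigr)_+\ge2\sum_y\bigl(\tfrac12d(x,S)-d(x,y)\bigr)_+ .$$

By the definition of r(x), this gives d(x,S)/2 ≤ r(x). □

**Theorem 2.** *In every metric, E ⊆ EC(X), and P is an elite clique with*

$$\operatorname{cost}(P)\le\Bigl(5+\frac{4j}{k-j}\Bigr)\operatorname{cost}(Z).$$

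*In particular, X has an elite clique of cost at most $9\,\mathrm{OPT}_{\lfloor k/2\rfloor}$.*

**Proof.** If x and y share a cluster of an optimal partition with medoid set S, then Lemma 5 gives

$$d(x,y)\le d(x,S)+d(y,S)\le2r(x)+2r(y).$$

Thus E ⊆ EC(X), and P is an elite clique.

If Step 4 rejects x because of p, then r(p) ≤ r(x). Hence d(x,P) ≤ 4r(x) for every x. Partition X into sets $X_z$ by assigning each instance to a nearest z ∈ Z. Step 2 implies

$$|X_z|\,r(z)\le\lambda+\sum_{y\in X_z}d(y,z).$$

Consequently,

$$\operatorname{cost}(P)\le\sum_{z\in Z}\sum_{y\in X_z}\bigl(d(y,z)+4r(z)\bigr)\le5\operatorname{cost}(Z)+4j\lambda .$$

For the last claim, take an optimal Z with j = ⌊k/2⌋. □

The order k/(k−j) of the factor is best possible in general metrics. In Proposition 2, every elite clique is a single instance of cost at least k+1, while $\mathrm{OPT}_j=k+2-j$.

Lemma 5 uses only single exchanges. The constraints in E therefore also hold in every local optimum of swap-based k-medoids search.

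### 5.3. The size of the clique in low dimension

**Lemma 6.** *Let X have doubling dimension at most D, and let P ⊆ X have m ≥ 1 members. There is a set T ⊆ X with*

$$|T|\le3\cdot2^{8D}\,m\log(2n/m),\qquad\operatorname{cost}(T)\le\tfrac3{256}\operatorname{cost}(P).$$

**Proof.** Let c = cost(P). If c = 0, take T = P. Otherwise put b = c/n and H = ⌈log(n/m)⌉. For each p ∈ P and 0 ≤ i ≤ H, cover the ball of radius $2^ib$ around p by $2^{8D}$ balls of radius $2^ib/256$. Put their centers in T. Also put in T all instances with d(x,P) > c/m, of which there are fewer than m. Then $|T|\le m+m(H+1)2^{8D}$, which implies the size bound.

Every remaining instance x has $d(x,P)\le2^Hb$. The least i ≥ 0 with $d(x,P)\le2^ib$ satisfies $2^ib\le b+2d(x,P)$. Thus d(x,T) ≤ (b + 2d(x,P))/256, and summing gives the cost bound. □

**Theorem 3.** *Let X have doubling dimension at most D, and put $K=6\cdot2^{8D}$. One can find in polynomial time an elite clique whose size m satisfies*

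$$k<Km\log(2n/m)\qquad\text{and}\qquad m\ge\frac{k}{6K^2\log(2n/k)} .$$

*In particular, EC(X) ≠ ∅ whenever k ≥ K log(2n).*

**Proof.** Let j = ⌊k/2⌋. Metric j-median has a polynomial-time (3+ε)-approximation for every fixed ε > 0 [8]. We can therefore find j instances Z with $\operatorname{cost}(Z)\le6\,\mathrm{OPT}_j$. By Theorem 2, the Radius Test returns an elite clique P with $\operatorname{cost}(P)\le54\,\mathrm{OPT}_j$.

Since $\mathrm{OPT}_j>0$, the set T of Lemma 6 satisfies

$$\operatorname{cost}(T)\le\tfrac{162}{256}\mathrm{OPT}_j<\mathrm{OPT}_j .$$

Hence |T| ≥ j+1 > k/2, which gives the first inequality.

Put u = k/m ≥ 1 and ℓ = log(2n/k) ≥ 1. The first inequality reads u < Kℓ + K log u. Since $K\log u\le2K\sqrt u\le u/2+2K^2$, we get u < 2Kℓ + 4K² ≤ 6K²ℓ. This is the second inequality. Finally, m = 1 would imply k < K log(2n). □

Proposition 2 shows that an exponential dependence on D cannot be avoided. Theorems 1 and 3 together determine the dependence on n and k.

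**Corollary 1.** *Fix D ≥ 2 and allow repeated instances. The minimum of ω(X,k) over data sets of n instances in ℝ^D is Θ(1 + k/log(2n/k)). For large n, the largest k for which such a data set can have no ECL constraint is Θ(log n).*

**Corollary 2.** *In fixed doubling dimension, one can find an ECL constraint, or report that none exists, in time $n^{O(\log n)}$ times a polynomial in the input length.*

**Proof.** If k ≥ K log(2n), use Theorem 3. Otherwise list all sets of k medoids. A pair is an ECL constraint exactly when no optimal set contains a medoid nearest to both members. □

### 5.4. Data sets on a line

**Theorem 4.** *Let X lie on the real line, and let $s_1<\dots<s_k$ be any optimal medoids. Then $\{s_1,s_4,s_7,\dots\}$ is an elite clique, so ω(X,k) ≥ ⌈k/3⌉. Equality holds for some X whenever k ≡ 1 (mod 3).*

**Proof.** For −∞ ≤ a < b ≤ ∞, let

$$\psi(a,b)=\sum_{x\in X}\min\{(x-a)_+,(b-x)_+\}.$$

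The cost of a set of medoid positions is the sum of ψ over its consecutive elements, with ±∞ adjoined. For u ≥ u′ and v ≥ v′ we have min(u,v′) + min(u′,v) ≤ min(u,v) + min(u′,v′). Hence, instance by instance,

$$\psi(a,q)+\psi(p,b)\le\psi(a,b)+\psi(p,q)\qquad(a\le p<q\le b). \tag{5}$$

Suppose that a, b are consecutive in A, that p, q are consecutive in B, and that they are ordered as in (5). Exchange the part of A from b onward with the part of B from q onward. This preserves |A| + |B| and does not increase cost(A) + cost(B).

We claim that |A| + |B| = 2k implies $\operatorname{cost}(A)+\operatorname{cost}(B)\ge2\,\mathrm{OPT}_k$. Let $A=\{a_1<\dots<a_l\}$ and $B=\{b_1<\dots<b_m\}$ with m ≥ l+2, and put $a_0=-\infty$ and $a_{l+1}=\infty$. Take the largest i ≤ l with $a_i\le b_{i+1}$. Then $b_{i+2}\le a_{i+1}$, and the exchange produces sets of sizes m−1 and l+1. Repeating it leads to two sets of size k, which proves the claim.

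Now suppose that $s_i$ and $s_{i'}$, with i′ ≥ i+3, have a common nearest medoid a in an optimal set A. Either $a<s_{i'-1}$ or $a>s_{i+1}$. By reflection, assume the former. Put $p=s_{i'-1}$ and $q=s_{i'}$, and let b be the successor of a in A ∪ {∞}.

Since a is nearest to q, we have q−a ≤ b−q. The instance q contributes q−p to the left side of (5) and q−a to the right side, so (5) is strict. Exchanging between A and $\{s_1,\dots,s_k\}$ gives total cost below $2\,\mathrm{OPT}_k$, which contradicts the claim.

For equality, let k = 3N−2 and take N widely separated translates of {−1,0,1}. The optimum is 2. It is attained by keeping any one translate as a cluster and making all other instances singletons. Hence ω(X,k) ≤ N = ⌈k/3⌉. □

## 6. Comparison with Limit Crossing

Limit Crossing [1] adds a must-link or a cannot-link to the integer program for k-medoids and computes a Lagrangian lower bound. It reports a constraint when this bound exceeds an upper bound on $\mathrm{OPT}_k$, and it propagates the constraints already reported. We consider the standard relaxation, which dualizes the equations stating that each instance is assigned exactly once.

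**Proposition 3.** *For every k ≥ 2, there is a planar data set with O(k²) instances, with repetitions, on which Limit Crossing with this relaxation returns no constraint. This holds for any multipliers and any valid upper bound. On the same data, the Radius Test, with Z chosen as in Theorem 3, returns an elite clique of size Ω(k/log k).*

**Proof.** Take the origin once, each of (±1,0) and (0,±1) twice, and each remote point (10i,0), 1 ≤ i ≤ k−2, once. Leaving out a remote point costs at least 9. If all remote points are chosen, the other two medoids cost 6 when they are the origin and a unit vector, and at least 1+4√2 otherwise. So the optimum is 6.

There is a cheaper fractional solution. Open the remote points fully, the origin to extent 2/3, and each unit vector position to extent 1/3. This costs 8·(2/3) + 1/3 = 17/3.

Now repeat every instance 60k times. The optimum becomes 360k and the fractional solution costs 340k. The diameter is at most 10k.

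Fix a pair x, y and any multipliers. Omit the assignment rows of x and y together with the pair constraint. The remaining Lagrangian problem just selects the k best medoids for an additive objective, so it has the same value as its linear relaxation. That value is at most 340k.

Extend a minimizer by assigning each of x and y to one open medoid, using the same medoid or different ones as the pair constraint requires. Their multiplier terms vanish, and the value grows by at most 20k. Thus no lower bound exceeds $360k=\mathrm{OPT}_k$, and nothing is reported.

The last claim follows from Theorem 3 with n = 60k(k+7). □

## 7. Conclusions

In bounded dimension, elite cannot-links must exist once k is a sufficiently large multiple of log n, and they can then be found in polynomial time. With repeated instances allowed, the guaranteed elite clique has size Θ(1 + k/log(2n/k)) in every fixed Euclidean dimension from two upward. On a line it has size Θ(k). Elite must-links admit no such guarantee in the plane.

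Two questions remain. First, our constants are large and we have run no experiments, so the yield of the Radius Test on real data is untested. Second, the data sets of Theorem 1 necessarily have several optimal partitions, since a unique optimum gives ω(X,k) = k. We do not know whether a promise of uniqueness allows an elite clique of size Ω(k) to be found in polynomial time in the plane.

## References

[1] H. Jiang, Z. Ren, J. Xuan, X. Wu, Extracting elite pairwise constraints for clustering, Neurocomputing 99 (2013) 124–133.

[2] K. Wagstaff, C. Cardie, S. Rogers, S. Schroedl, Constrained K-means clustering with background knowledge, in: Proceedings of ICML, 2001, pp. 577–584.

[3] H. Angelidakis, K. Makarychev, Y. Makarychev, Algorithms for stable and perturbation-resilient problems, in: Proceedings of STOC, 2017.

[4] M.-F. Balcan, C. White, Clustering under local stability: bridging the gap between worst-case and beyond worst-case analysis, arXiv:1705.07157.

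[5] A. Nellore, R. Ward, Recovery guarantees for exemplar-based clustering, arXiv:1309.3256.

[6] A. Del Pia, M. Ma, K-median: exact recovery in the extended stochastic ball model, arXiv:2109.02547.

[7] S. Graf, H. Luschgy, G. Pagès, The local quantization behavior of absolutely continuous probabilities, arXiv:1009.5093.

[8] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit, Local search heuristics for k-median and facility location problems, SIAM J. Comput. 33 (2004) 544–562.

[9] R.-D. Buhai et al., A better-than-2 approximation for k-median Part II: stable instances, arXiv:2610.17172.

[10] R.R. Mettu, C.G. Plaxton, The online median problem, SIAM J. Comput. 32 (2003) 816–832.

[11] M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler, Facility location in sublinear time, in: Proceedings of ICALP, 2005.

[12] M. Chrobak, C. Kenyon, N. Young, The reverse greedy algorithm for the metric k-median problem, arXiv:cs/0504104.

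[13] S. Har-Peled, S. Mazumdar, On coresets for k-means and k-median clustering, in: Proceedings of STOC, 2004.

[14] A. Aggarwal, B. Schieber, T. Tokuyama, Finding a minimum-weight k-link path in graphs with the concave Monge property and applications, Discrete Comput. Geom. 12 (1994) 263–280.

[15] J. Hubbard, Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts, Phys. Rev. B 17 (1978) 494–505.
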